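# A short proof of identification in multivariate changes-in-changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Torous, Gunsilius and Rigollet showed that cyclically comonotone production functions identify the counterfactual distribution in a multivariate changes-in-changes model. Their proof rests on the uniqueness statement of the Brenier–McCann theorem. We give a direct proof of about one page that needs no moment conditions and imports only the basic differentiability properties of convex functions. Uniqueness follows from a single identity and the fact that two ordered random variables with the same law are almost surely equal.

## 1. Introduction

A difference-in-differences study uses a control group to learn how a treated group would have evolved without treatment. The changes-in-changes model of Athey and Imbens (2006) does this for the whole distribution of a scalar outcome. Time acts on untreated outcomes through an increasing map, which is read off from the quantiles of the control group and then applied to the treated group.

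Torous, Gunsilius and Rigollet (2024, TGR henceforth) extended this model to vector outcomes. Their main theorem says that, under a condition they call cyclical comonotonicity, the time trend is the Brenier map between the two control distributions, and the counterfactual distribution is therefore identified.

Their proof makes a change of variables and cites two theorems. Rockafellar's theorem turns the trend into the gradient of a convex function. Brenier's theorem says that only one such gradient is compatible with the control data, so the difficulty of identification lies in this second citation. Because the model imposes no moment conditions, the version required is that of McCann (1995). Its uniqueness proof uses a geometric lemma of Aleksandrov and a nonsmooth implicit function theorem.

**Our contribution.** We prove the theorem of TGR (Theorem 3) without using any result from optimal transport. The new step is a proof of uniqueness in a few lines (Lemma 2). From two candidate trends we build two real random variables. Fenchel's inequality says that one dominates the other, while the data force them to have the same law. They must then be equal, and the equality case of Fenchel's inequality shows that the trends coincide. The remaining steps are classical, and we write them out in full.

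## 2. The Multivariate Changes-in-Changes Model

### 2.1 Latent variables and production functions

We follow the model of TGR. Each unit has an unobserved state in a measurable space $\mathcal U$, which TGR take to be a subset of $\mathbb R^d$. In both periods the state has law $\nu$ in the control group and law $\nu^\star$ in the treatment group.

Measurable *production functions* $h_0,h_1:\mathcal U\to\mathbb R^d$ give the untreated outcomes before and after the intervention. A third function $h_1^\star$ gives the treated outcome. The observable laws are

$$
\mu_0=(h_0)_\#\nu,\qquad \mu_1=(h_1)_\#\nu,\qquad \mu_0^\star=(h_0)_\#\nu^\star,\qquad \mu_1^\star=(h_1^\star)_\#\nu^\star ,
$$

where $\#$ denotes pushforward. The object to be identified is the counterfactual law

$$
\mu_1^\dagger=(h_1)_\#\nu^\star .
$$

When $h_0$ is invertible, $h_1\circ h_0^{-1}$ is called the *natural trend*.

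We write $K_0$, $K_0^\star$ and $K_1^\dagger$ for the supports of $\mu_0$, $\mu_0^\star$ and $\mu_1^\dagger$. As usual, the support is the smallest closed set of full measure. Any subset of it that has full measure is therefore dense in it.

**Assumption 1.** The laws $\mu_0$ and $\mu_0^\star$ have Lebesgue densities, and $K_0^\star\subset K_0$.

TGR assume in addition that the other three laws have densities and that all five supports are proper convex subsets of $\mathbb R^d$. We will not need these conditions. We keep their structural condition unchanged.

**Definition** (TGR). The functions $h_0$ and $h_1$ are *cyclically comonotone* if

$$
\sum_{i=1}^m\big\langle h_0(u_i),\,h_1(u_i)-h_1(u_{i+1})\big\rangle\ \ge\ 0 \tag{1}
$$

for all $m\ge1$ and all $u_1,\dots,u_m\in\mathcal U$, where $u_{m+1}=u_1$.

### 2.2 Recovering the trend from the control group

Identification requires that two gradients of convex functions, $\nabla\phi$ and $\nabla\psi$, coincide if both push $\mu_0$ to $\mu_1$. The literature offers two kinds of argument for this.

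The first goes through optimality. With finite second moments, one integrates Fenchel's inequality, or averages two optimal couplings (Brenier, 1991; Villani, 2003, Theorem 2.12). Truncating the potentials extends such reasoning to couplings of finite cost (Schachermayer and Teichmann, 2009; see the survey of De Pascale et al., 2023). This does not cover the theorem of TGR. For example, let $\nu=\nu^\star$ be the half-Cauchy law on $[0,\infty)$, and let $h_0(u)=u$ and $h_1(u)=h_1^\star(u)=2u$. All their hypotheses hold, but every coupling of $\mu_0$ and $\mu_1$ has infinite quadratic cost, by Proposition 5 below.

The second, due to McCann (1995), needs no moments. Suppose the gradients differ at a point $x$ of the support, and normalize so that $\phi(x)=\psi(x)$. An implicit function theorem for differences of convex functions (his Theorem 17) shows that $\{\phi=\psi\}$ is negligible near $x$. One may thus assume that $M=\{\phi>\psi\}$ has mass arbitrarily close to $x$. After checking that $\partial\phi(M)$ is Borel, one uses Aleksandrov's lemma (his Lemma 13) to show that its preimage under $\nabla\psi$ lies in $M$ and stays away from $x$. The two pushforwards then give $\partial\phi(M)$ different masses. Later uniqueness results without moments adapt this strategy (Gangbo and McCann, 1996; Figalli, 2007; Reber et al., 2026).

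Our proof borrows Fenchel's inequality from the first approach, along with the idea of making potentials bounded before integrating. The difference is that we compare the two conjugate potentials directly with each other, so the transport cost is never integrated. This reaches the generality of the second approach without its geometry. We are not aware of an earlier appearance of this argument.

## 3. Identification in Higher Dimensions

### 3.1 Uniqueness of Brenier maps

Convex functions here take values in $\mathbb R\cup\{+\infty\}$ and are finite somewhere. We write $y\in\partial\phi(x)$ if $\phi(x)<\infty$ and $\phi(z)\ge\phi(x)+\langle y,z-x\rangle$ for all $z$. The conjugate $\phi^*(y)=\sup_z\{\langle z,y\rangle-\phi(z)\}$ is lower semicontinuous, hence Borel. These definitions immediately give Fenchel's inequality:

$$
\phi(x)+\phi^*(y)-\langle x,y\rangle\ \ge\ 0,\qquad\text{with equality if and only if } y\in\partial\phi(x). \tag{2}
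$$

The one theorem we import is the following.

**Theorem 1** (Rockafellar, 1970, Theorems 25.1 and 25.5). *Let $\phi$ be convex on $\mathbb R^d$, and let $D_\phi$ be the set of points where it is differentiable. Then $D_\phi$ contains Lebesgue-almost every interior point of $\{\phi<\infty\}$. The map $\nabla\phi$ is continuous on $D_\phi$, and $\partial\phi(x)=\{\nabla\phi(x)\}$ for $x\in D_\phi$.*

If $\phi$ is finite $\mu_0$-almost everywhere, then $K_0$ lies in the closure of the convex set $\{\phi<\infty\}$. The boundary of a convex set is Lebesgue-null, so

$$
\phi<\infty\ \ \mu_0\text{-a.e.}\quad\Longrightarrow\quad K_0\setminus D_\phi\ \text{ is Lebesgue-null}. \tag{3}
$$

As in TGR, a *Brenier map* from $\mu_0$ to $\mu_1$ is the gradient of a convex function that is defined $\mu_0$-almost everywhere and pushes $\mu_0$ to $\mu_1$. We assume neither its existence nor its uniqueness. Uniqueness is the content of the next lemma, which is due to McCann (1995) for measures vanishing on sets of Hausdorff dimension $d-1$.

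**Lemma 2.** *Let $\mu$ be a probability measure on $\mathbb R^d$, and let $\phi,\psi$ be convex functions that are differentiable $\mu$-almost everywhere. If $(\nabla\phi)_\#\mu=(\nabla\psi)_\#\mu$, then $\nabla\phi=\nabla\psi$ $\mu$-almost everywhere.*

Our proof is in Appendix A.1.

### 3.2 Identification of the counterfactual distribution

We can now state the identification theorem, with its null sets made explicit.

**Theorem 3.** *Let Assumption 1 hold, and let $h_0$ and $h_1$ be cyclically comonotone. Then there is a Brenier map from $\mu_0$ to $\mu_1$, and any two such maps agree Lebesgue-almost everywhere on $K_0$, hence on $K_0^\star$. For each such map $\mathsf d$ there is a set $D\subset K_0$, with $K_0\setminus D$ Lebesgue-null, such that:*

*(a) $h_1(u)=\mathsf d(h_0(u))$ whenever $h_0(u)\in D$;*

*(b) $\mathsf d$ maps $K_0^\star\cap D$ into $K_1^\dagger$, and $\mu_1^\dagger=\mathsf d_\#\mu_0^\star$.*

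The proof is in Appendix A.2. When $h_0$ is invertible, (a) says that the natural trend is the Brenier map $\mathsf d$, which depends only on $\mu_0$ and $\mu_1$. By (b), this unique map $\mathsf d:K_0^\star\to K_1^\dagger$ produces the counterfactual law from observable ones. These are the conclusions of TGR (Section 3.2), under a subset of their hypotheses.

The null set cannot be removed, even under their hypotheses. Take uniform latent laws on $[0,1]$ and identity production functions. Raising the single value $h_1(1)$ to $2$ changes the trend at one point, but preserves every hypothesis and every law.

It also matters that uniqueness holds Lebesgue-almost everywhere on $K_0$. Two laws with densities and the same support can be mutually singular, so uniqueness $\mu_0$-almost everywhere would not by itself determine $\mathsf d_\#\mu_0^\star$. TGR leave this point implicit. We settle it by continuity of gradients, as de Valk and Segers (2018, proof of Theorem 3.1) do in another setting.

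The corollary of TGR on individual counterfactuals is a special case. It follows by applying Theorem 3 to the pair $(h_1^\star,h_1)$, with both latent laws equal to $\nu^\star$.

**Corollary 4.** *Suppose also that $\mu_1^\star$ has a density and that $h_1^\star$ and $h_1$ are cyclically comonotone. Then there is a Brenier map $\mathsf T$ from $\mu_1^\star$ to $\mu_1^\dagger$, unique almost everywhere on the support of $\mu_1^\star$. For $U\sim\nu^\star$, it satisfies $h_1(U)=\mathsf T(h_1^\star(U))$ almost surely.*

Brenier maps are also described as minimizers of the quadratic transport cost, which is informative only when that cost can be finite. Theorem 3 does not rely on this description. For completeness, Appendix A.3 recovers this known fact by the same method.

**Proposition 5.** *Let $\mathsf d$ be a Brenier map from $\mu_0$ to $\mu_1$. If $X\sim\mu_0$ and $Z\sim\mu_1$ satisfy $\mathbb E\|X-Z\|^2<\infty$, then $\mathbb E\|X-\mathsf d(X)\|^2\le\mathbb E\|X-Z\|^2$. Equality holds only if $Z=\mathsf d(X)$ almost surely.*

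## 4. Discussion

Once its citations are unwound, the proof of TGR consists of Rockafellar's construction of a potential, the differentiability of convex functions, and McCann's uniqueness argument. We keep the first two and replace the third by identity (4) below. This removes Aleksandrov's lemma, the implicit function theorem, the measurability of subdifferential images, and the local argument by contradiction. No existence theorem for transport maps is needed, because the model supplies the map.

The proof also shows the role of each hypothesis. Cyclical comonotonicity produces a convex potential. The two pre-intervention densities make it differentiable at almost every outcome in both groups. The inclusion of supports carries uniqueness from the controls to the treated. Convexity of the supports, invertibility of $h_0$ and the dimension of the latent state play no part.

## Appendix A. Proofs

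### A.1 Proof of Lemma 2

Let $X\sim\mu$, $Y=\nabla\phi(X)$ and $Z=\nabla\psi(X)$. By the equality case of (2), almost surely

$$
\phi^*(Y)=\langle X,Y\rangle-\phi(X),\qquad \psi^*(Z)=\langle X,Z\rangle-\psi(X).
$$

Both quantities are finite. Since $Y$ and $Z$ have the same law, $\phi^*(Z)$ and $\psi^*(Y)$ are almost surely finite too. Put $g=\psi^*-\phi^*$ where both terms are finite, and $g=0$ elsewhere. Substituting the two equalities gives

$$
g(Y)-g(Z)=\big[\psi(X)+\psi^*(Y)-\langle X,Y\rangle\big]+\big[\phi(X)+\phi^*(Z)-\langle X,Z\rangle\big]. \tag{4}
$$

Both brackets are nonnegative by (2). The bounded random variable $\arctan g(Y)-\arctan g(Z)$ is therefore nonnegative. It has mean zero because $Y$ and $Z$ have the same law, so it vanishes almost surely, and so do both brackets. By (2) applied to the first bracket, $Y\in\partial\psi(X)=\{Z\}$ almost surely. ∎

### A.2 Proof of Theorem 3

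*Step 1: a convex potential.* We apply the construction of Rockafellar (1966) to the pairs $(h_0(u),h_1(u))$. Fix $u_1\in\mathcal U$. For $m\ge1$ and $u_2,\dots,u_m\in\mathcal U$, write $x_i=h_0(u_i)$ and $y_i=h_1(u_i)$. Define

$$
\phi(x)=\sup_{m,\ u_2,\dots,u_m}\Big\{\sum_{i=1}^{m-1}\langle y_i,x_{i+1}-x_i\rangle+\langle y_m,x-x_m\rangle\Big\}.
$$

As a supremum of affine functions, $\phi$ is convex and lower semicontinuous. At $x=x_1$ the expression in braces equals $-\sum_{i=1}^m\langle x_i,y_i-y_{i-1}\rangle$, where $y_0=y_m$. This is nonpositive by (1) for the cycle $u_m,\dots,u_1$. Hence $\phi(x_1)\le0$.

Appending any $u\in\mathcal U$ to the list $u_1,\dots,u_m$ and taking the supremum over lists gives

$$
\phi(x)\ \ge\ \phi(h_0(u))+\langle h_1(u),\,x-h_0(u)\rangle\qquad\text{for all }x\in\mathbb R^d.
$$

The choice $x=x_1$ shows that $\phi(h_0(u))<\infty$. Thus $h_1(u)\in\partial\phi(h_0(u))$, and Theorem 1 gives

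$$
h_1(u)=\nabla\phi(h_0(u))\qquad\text{whenever }h_0(u)\in D_\phi . \tag{5}
$$

*Step 2: existence.* The function $\phi$ is finite on the range of $h_0$, so $K_0\setminus D_\phi$ is Lebesgue-null by (3). By Assumption 1, $D_\phi$ then has full measure under both $\mu_0$ and $\mu_0^\star$. Hence (5) applies to $\nu$-almost every $u$ and to $\nu^\star$-almost every $u$, which yields

$$
\mu_1=(\nabla\phi)_\#\mu_0,\qquad \mu_1^\dagger=(\nabla\phi)_\#\mu_0^\star. \tag{6}
$$

In particular, $\nabla\phi$ is a Brenier map from $\mu_0$ to $\mu_1$.

*Step 3: uniqueness and identification.* Let $\mathsf d=\nabla\psi$ be any Brenier map from $\mu_0$ to $\mu_1$, and set $D=K_0\cap D_\phi\cap D_\psi$. By (3), $K_0\setminus D$ is Lebesgue-null, so $D$ has full measure under $\mu_0$ and $\mu_0^\star$.

By Lemma 2, $\mathsf d=\nabla\phi$ on a subset of $D$ of full $\mu_0$-measure. That subset is dense in $K_0$, and both maps are continuous on $D$. Therefore $\mathsf d=\nabla\phi$ on all of $D$, which proves uniqueness. Now (5) gives (a), and (6) gives $\mu_1^\dagger=\mathsf d_\#\mu_0^\star$.

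Finally, the points of $K_0^\star\cap D$ that $\mathsf d$ sends into the closed set $K_1^\dagger$ have full $\mu_0^\star$-measure, so they are dense in $K_0^\star$. By continuity, $\mathsf d$ sends all of $K_0^\star\cap D$ into $K_1^\dagger$. ∎

### A.3 Proof of Proposition 5

We use an elementary fact (cf. Simons, 1977). If real random variables $A$ and $B$ have the same law, then $\mathbb P(B\le t<A)=\mathbb P(A\le t<B)$ for every $t$. Integrating over $t$ gives $\mathbb E(A-B)^+=\mathbb E(A-B)^-$. So $A-B$ is integrable with mean zero as soon as its negative part is integrable.

Write $\mathsf d=\nabla\phi$, $Y=\mathsf d(X)$ and $q(y)=\|y\|^2-2\phi^*(y)$. As in Appendix A.1, $\phi^*(Y)=\langle X,Y\rangle-\phi(X)$, and the variables $q(Y)$ and $q(Z)$ are almost surely finite and have the same law. Let $G=\phi(X)+\phi^*(Z)-\langle X,Z\rangle\ge0$. Expanding the squares gives

$$
q(Y)-q(Z)=\|X-Y\|^2+2G-\|X-Z\|^2 .
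$$

The negative part is at most $\|X-Z\|^2$, which is integrable. Hence

$$
\mathbb E\|X-Z\|^2=\mathbb E\|X-Y\|^2+2\,\mathbb EG .
$$

This proves the inequality. Equality forces $G=0$ almost surely, and then $Z\in\partial\phi(X)=\{Y\}$ by (2). ∎
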